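# Scaling-Law Analysis of SignSGD with Learned Features: Emergent Diagonal Hessians in Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubling of the scaling exponent by SignSGD has been derived for fixed features whose covariance is assumed to be diagonal. We derive a scaling law with neither assumption, for a randomly initialized two-layer linear network. The inputs are isotropic, the gradient noise is Gaussian and Hessian-aligned, and the target has distinct singular values and incoherent singular vectors. The dimension tends to infinity at fixed width and rank. The learning rate follows an *admissible* schedule, a class that contains every sufficiently slow decay from a large initial value but not constant rates in general.

We prove that SignSGD assigns each learned singular direction to a single neuron, so that the Hessian becomes diagonal up to a term of bounded rank, and we compute the limiting loss curve exactly. For normalized coordinate-wise rules, diagonalization has a sharp threshold: more than half of the variance of the update must be linear in the gradient noise. The sign passes because $2/\pi>1/2$.

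For singular values of order $j^{-\beta}$ with $\beta>1$, put $s=2-1/\beta$. A $k^{-3/4}$ schedule then yields the doubled exponent $2s$. The best data exponent of the time-averaged loss over admissible schedules is $\min\{s/2,\,3s/(2s+3)\}$, while that of SGD, with comparably bounded schedules, is at most $s/(s+1)$.

## 1 INTRODUCTION

Li et al. (2026) account for the advantage of SignSGD over SGD through a scaling law. In power-law linear regression with relative difficulty $s$, learning rate $\eta$ and batch size $B$, they obtain, for rapidly decaying spectra,

$$\mathcal L_k\eqsim(\eta\sqrt B\,k)^{-2s}+\eta/\sqrt B, \tag{1}$$

where SGD gives $(\eta k)^{-s}+\eta/B$. Wang et al. (2026) extend this law to general schedules in an SDE model.

Both works fix the features and assume that their covariance is diagonal. The second assumption drives the result. SignSGD preconditions only by the diagonal of the covariance (Xiao et al., 2025), and for randomly sketched features this merely rescales the learning rate (Kim et al., 2026). A network, however, learns its features, and a Gaussian initialization prefers no basis. It is therefore unclear why (1) should describe a network at all.

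We resolve this for high-dimensional two-layer linear networks, under the assumptions of Section 2.

- **An exact loss curve.** Along admissible schedules, the singular directions of the target are learned at explicit times, each by one neuron (Theorem 3.1). The diagonal Hessian becomes a conclusion. For a $k^{-3/4}$ schedule, so does (1) (Corollary 3.3).
- **A sharp threshold.** Update rules with the same preconditioner can behave in opposite ways. A single number $\rho$ decides whether the first direction is captured by one neuron or shared equally by all. The threshold is $\rho=1/2$ (Theorem 3.2).
- **A new data exponent.** We determine the best exponent of the time-averaged loss over admissible schedules and separate it from that of SGD (Theorem 3.4). For $\beta>2$ it equals $3s/(2s+3)$, which exceeds the exponent $2s/(2s+1)$ predicted by (1). The schedule attaining it contains short spikes.

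**Earlier work.** Sequential learning of singular directions goes back to Saxe et al. (2014). Ren et al. (2025) and Ben Arous et al. (2025) derive SGD scaling laws with feature learning by summing abrupt transitions, and our loss curve has the same form. Sabanayagam & Lucey (2026) study deterministic sign descent in matrix factorization, in a model where alignment is imposed.

Adaptive optimizers are observed to create privileged hidden bases (Elhage et al., 2023; He et al., 2024), and Singh (2026) studies how Adam depends on the latent basis. The closest theory is due to Li, Wen & Lyu (2025). They show that, under label noise and near a manifold of minimizers, Adam reduces the sum of the square roots of the diagonal Hessian entries. This quantity favors the eigenbasis, but their analysis covers neither the sign nonlinearity nor the learning phase. Theorem 3.2 shows that the nonlinearity can reverse the outcome.

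Our proof uses the order-parameter method (Saad & Solla, 1995; Ben Arous et al., 2022), the Gaussian sign identities used by Xiao et al. (2025), and the picture of delayed noisy bifurcations (Berglund & Gentz, 2002).

## 2 SETUP

**Notation.** Limits are taken in probability as $n\to\infty$, and $L=\log n$. We write $X=\tilde O(Y)$ if, for each $\delta>0$, the bound $\|X\|\le n^\delta Y$ holds with probability tending to one, simultaneously at all times considered. Lower bounds $\tilde\Omega$ are defined in the same way. A quantity is *negligible* if it is $\tilde O(n^{-c})$ for some $c>0$. Constants in $\eqsim,\lesssim,\gtrsim$ depend only on $\beta$.

**Two-layer linear network.** Let $\mathbf y=M\mathbf x+\boldsymbol\epsilon$, with $\mathbf x,\boldsymbol\epsilon\sim\mathcal N(0,I_n)$ independent. Let $M=\sum_{j\le p}\lambda_j\mathbf u_{j,2}\mathbf u_{j,1}^\top$ be a singular value decomposition. The student is $\mathbf x\mapsto W_2W_1^\top\mathbf x$, where $W_1,W_2\in\mathbb R^{n\times r}$ start with independent $\mathcal N(0,1/n)$ entries. Put

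$$E=W_2W_1^\top-M,\qquad \mathcal L=\tfrac12\|E\|_F^2,\qquad H_\ell=W_\ell^\top W_\ell,\qquad R_\ell=\operatorname{diag}(H_\ell)^{-1/2}.$$

Thus $\mathcal L$ is the excess risk and $H_1$ is the covariance of the learned features. We write $\ell'=3-\ell$ for the other layer.

As in Li et al. (2026), the gradient noise is Gaussian and Hessian-aligned. With a fresh standard Gaussian $n\times n$ matrix $\Xi$ at each step, the stochastic gradients are

$$G_1=(E+\Xi/\sqrt B)^\top W_2,\qquad G_2=(E+\Xi/\sqrt B)W_1.$$

Their covariance is the Gauss–Newton matrix divided by $B$. This is exactly the covariance produced by the label noise.

**Assumption 2.1** (High-dimensional regime). The width $r$, the rank $p$ and the singular values $1>\lambda_1>\dots>\lambda_p>0$ are fixed. Moreover, $\|\mathbf u_{j,\ell}\|_\infty\le L/\sqrt n$ and $1\le B\le n^{1/3}$.

Uniformly random singular vectors satisfy this incoherence bound with high probability.

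**Update rules.** Let $\psi$ be a bounded odd function with $\mathbb E\psi(Z)^2=1$ and $\mathbb E[Z\psi(Z)]=\sqrt\rho>0$, where $Z\sim\mathcal N(0,1)$. Both layers are updated entrywise by

$$W_\ell\leftarrow W_\ell-\eta_k\,\psi\big(\sqrt B\,G_\ell R_{\ell'}\big). \tag{2}$$

Each gradient entry is thus divided by its noise level before $\psi$ is applied. For $\psi=\operatorname{sgn}$ this normalization has no effect, so (2) is **SignSGD**, with $\rho=2/\pi$.

**Schedules.** A *schedule* is a Lipschitz function $\gamma:[0,\bar t]\to(0,1]$, independent of $n$, with $\gamma(0)=1$. We set

$$t_k=\frac{2\rho Bk}{nL},\qquad \eta_k=\frac{2\sqrt{\rho B}}{n}\,\gamma(t_k),\qquad q=\gamma^{2/3}.$$

So $\gamma$ is proportional to the effective learning rate $\eta/\sqrt B$, and $\bar t=2\rho D/(n\log n)$ for a data budget $D$. Define

$$I_j(t)=\max_{t'\le t}\int_{t'}^t q(\lambda_j-q),\qquad \tau_j=\inf\{t:I_j(t)=\tfrac12\},\qquad N(t)=\#\{j:\tau_j\le t\}.$$

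We call $\tau_j$ the *emergence time* of mode $j$. The finite emergence times are strictly increasing in $j$.

For $\rho\ne1/2$, let $\mu_0>0$ be the constant of Lemma A.4. It depends only on $\psi$, and not on the width, rank or spectrum.

**Definition 2.2** (Admissible schedule). A schedule is *admissible* if $N(\bar t)\le r$ and, for every $j\le N(\bar t)$,

$$q(\tau_j)\ge(1-\mu_0)\lambda_j\qquad\text{and}\qquad q<\lambda_j\ \text{ on }[\tau_j,\bar t].$$

The first condition asks that each mode emerge close to the largest learning rate at which it can be learned. The second asks that it not be erased afterwards.

**Proposition 2.3.** Let $\gamma$ be a non-increasing schedule with $N(\bar t)\le r$.

1. There is $\kappa_0$, depending only on $\psi$, such that $\gamma$ is admissible whenever $\frac{d}{dt}\gamma^{-4/3}\le1/\kappa_0$.
2. In general, $\gamma$ can be made admissible by raising it on intervals of arbitrarily small total length, with arbitrarily small changes to the emergence times.

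Given enough width, part 1 covers cosine, linear and stable-then-decay profiles with a positive floor, once they are stretched over a long enough horizon.

## 3 SCALING LAW FOR THE LOSS DYNAMICS WITH LEARNED FEATURES

**Theorem 3.1** (Loss curve and diagonal Hessian). *Suppose that Assumption 2.1 holds, that $\rho>1/2$ (as for SignSGD), and that $\gamma$ is admissible. After a random signed permutation of the neurons, the following hold uniformly for $t=t_k$ in any compact subset of $[0,\bar t]$ that avoids the emergence times. Here $N=N(t)$.*

1. *Each learned mode occupies one neuron. For both layers,*
$$H_\ell\to\operatorname{diag}(\lambda_1,\dots,\lambda_N,q,\dots,q),\qquad W_\ell^\top\mathbf u_{j,\ell}\to\begin{cases}\big(\lambda_j-\gamma/\sqrt{\lambda_j}\big)^{1/2}e_j,&j\le N,\\0,&j>N.\end{cases}$$
2. *The Hessian of $\mathcal L$ is the asymptotically diagonal matrix $(I_n\otimes H_2)\oplus(I_n\otimes H_1)$, plus a matrix of bounded rank with entries $\tilde O(1/n)$.*
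3. *The loss converges to*
$$\mathcal L^*(t)=\underbrace{\frac12\sum_{j>N}\lambda_j^2}_{\text{signal learning}}+\underbrace{\gamma\sum_{j\le N}\sqrt{\lambda_j}}_{\text{noise in active neurons}}+\underbrace{\frac{r-N}{2}\,\gamma^{4/3}}_{\text{noise in idle neurons}}. \tag{3}$$

*Furthermore, the average $\overline{\mathcal L}$ of the loss over all steps converges to $\bar t^{-1}\int_0^{\bar t}\mathcal L^*$.*

SGD has no such preference for a basis. Its law is invariant under $(W_1,W_2)\mapsto(W_1O,W_2O)$ for orthogonal $O$, so the eigenbasis of $H_\ell$ remains uniformly distributed.

**Theorem 3.2** (The threshold is sharp). *Suppose that Assumption 2.1 holds, $\rho<1/2$, $r\ge2$, and $\gamma$ is admissible with $\tau_1<\bar t$. There is $\delta>0$ such that, at each $t\in(\tau_1,\tau_1+\delta)$, the $r$ entries of $W_\ell^\top\mathbf u_{1,\ell}$ have asymptotically equal magnitudes. With probability tending to one, these entries and all entries of $H_\ell$ are bounded away from zero.*

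An example is the thresholded sign $\psi(z)\propto\operatorname{sgn}(z)\mathbf 1\{|z|>2\}$, for which $\rho\approx0.26$.

### 3.1 PROOF INTUITION

**Idle phase.** Noise keeps the squared norm of an unused neuron at $q$. Its overlap with mode $j$ starts at $n^{-1/2}$ and grows like $n^{I_j(t)-1/2}$, so it reaches order one at time $\tau_j$.

**Competition.** All idle neurons grow toward the mode together. Take $\lambda_j=1$, and let $a_i$ be the squared overlap of neuron $i$. When $q$ is close to $1$,

$$\dot a_i\approx2a_i\Big(1-q-\tfrac23a_i-\tfrac1{2-\rho}\sum_{k\ne i}a_k\Big).$$

This is a Lotka–Volterra competition. It has a single survivor when a neuron inhibits its rivals more than itself, that is, when $1/(2-\rho)>2/3$. For the sign, this inequality reads $\pi<4$.

**Persistence.** The same condition $\rho>1/2$ makes the resulting state stable at every smaller learning rate. The remaining probabilistic work is to exclude near ties between competitors.

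### 3.2 IMPLICATIONS FOR THE DATA-LIMITED REGIME

In this subsection we consider SignSGD under Assumption 2.1, with

$$\lambda_j=\tfrac12j^{-\beta},\qquad \beta>1,\qquad \bar t\ge2,\qquad p\ge4\bar t.$$

A learned feature has variance $\lambda_j$ and carries target energy $\lambda_j^2$. In the notation of Li et al. (2026) this means $\alpha=2\beta$, so the relative difficulty is $s=2-1/\beta$.

**Corollary 3.3** (The doubled exponent). *Let $\gamma=(1+t/\kappa_0)^{-3/4}$ and $r\ge N(\bar t)$. Let $T=\int_0^t\gamma$, which is the intrinsic time $\sum_k\eta_k\sqrt B$ in units of $\sqrt{\pi/2}\,\log n$. For $t$ above a constant,*

$$\mathcal L^*(t)\eqsim T^{-2s}+(r-N)\gamma^{4/3}+\gamma\cdot\begin{cases}1,&\beta>2,\\ \log T,&\beta=2,\\ T^{2/\beta-1},&\beta<2.\end{cases}$$

*The middle term is absorbed by the first whenever $r\lesssim N(t)$.*

These are the three cases in Theorem F.6 of Li et al. (2026), now obtained from a random initialization.

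For data efficiency we use $\overline{\mathcal L}$, the normalized area under the training curve. It scores the whole run and is unaffected by a brief final cooldown.

**Theorem 3.4** (Data scaling).

1. *For SignSGD, the infimum of $\lim_n\overline{\mathcal L}$ over all widths and admissible schedules satisfies*
$$\inf\lim_n\overline{\mathcal L}\eqsim\bar t^{\,-\frac{3s}{2s+3}}\quad(\beta>2),\qquad \bar t^{\,-s/2}\lesssim\inf\lim_n\overline{\mathcal L}\lesssim\bar t^{\,-s/2}\log\bar t\quad(\beta\le2).$$
2. *Consider SGD, $W_\ell\leftarrow W_\ell-\eta_kG_\ell$, with $t_k=2Bk/(nL)$ and $\eta_k=2B\gamma(t_k)/n$. For every width and every schedule, with probability tending to one,*
$$\overline{\mathcal L}\gtrsim\bar t^{\,-\frac{s}{s+1}}.$$

Since $1<s<2$, SignSGD has the larger exponent for every $\beta>1$.

For $\beta>2$, balancing the two terms of (1) would give only $2s/(2s+1)$. The gain comes from feature learning. Lowering the learning rate shrinks the idle neurons, which strengthens their preconditioner. At small learning rates the emergence times are therefore governed by $\int\gamma^{2/3}$ in place of $\int\gamma$.

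---

# Appendix

## A ANALYSIS OF THE TRAINING DYNAMICS

Constants $c,C$ may depend on every quantity that is fixed as $n\to\infty$, except in Lemma A.4.

### A.1 ORDER PARAMETERS

Let $w_{j,\ell}=W_\ell^\top\mathbf u_{j,\ell}$ and $w_j=(w_{j,1},w_{j,2})\in\mathbb R^{2r}$. The state is $z=(w_1,\dots,w_p,H_1,H_2)$. Put

$$P_\ell=H_\ell-\sum_jw_{j,\ell}w_{j,\ell}^\top,\qquad \Gamma_\ell=H_\ell H_{\ell'}-\sum_j\lambda_jw_{j,\ell}w_{j,\ell'}^\top,\qquad \mathcal Z=\{z:P_1,P_2\succ0\}.$$

For standard Gaussians $Z,Z'$ with correlation $c$, let $S(c)=\mathbb E\psi(Z)\psi(Z')$. By Mehler's formula, $S(c)=c\,\chi(c^2)$, where $\chi$ is a power series with nonnegative coefficients, $\chi(0)=\rho$ and $\chi(1)=1$. For the sign, $S=\frac2\pi\arcsin$.

Let $S_\ell$ be obtained by applying $S$ entrywise to $R_\ell H_\ell R_\ell$. The Schur product theorem gives $S_\ell\succeq\rho R_\ell H_\ell R_\ell$.

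A dot denotes the derivative $\frac1{L\gamma}\frac d{dt}$ in *fast time*. The run lasts a fast time $O(L)$. Step $k$ lasts $h_k=\sqrt{\rho B}\,\eta_k$, and $n\eta_k^2=2\gamma h_k$. The limiting system $\dot z=F(z,\gamma)$, which is smooth on $\mathcal Z$, is

$$\dot w_{j,\ell}=R_{\ell'}(\lambda_jw_{j,\ell'}-H_{\ell'}w_{j,\ell}),\qquad \dot H_\ell=-\Gamma_\ell R_{\ell'}-R_{\ell'}\Gamma_\ell^\top+2\gamma S_{\ell'}. \tag{4}$$

We abbreviate the first equation as $\dot w_j=A_j(z)w_j$.

The system commutes with signed permutations of the neurons. It also preserves *balanced* states, those in which the two layers have equal order parameters. For such states we drop the layer index.

**Lemma A.1** (Reduction). *Let $\mathcal K\subset\mathcal Z$ be a compact neighborhood of $(0,I,I)$. Until $z_k$ leaves $\mathcal K$, all entries of $W_1,W_2$ are $\tilde O(n^{-1/2})$, and*

$$z_{k+1}=z_k+h_k\big[F(z_k,\gamma(t_k))+\tilde O(n^{-2/3})\big]+\zeta_k. \tag{5}$$

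*The $\zeta_k$ are martingale differences with partial sums $\tilde O(n^{-1/2})$. The $w_j$-component $\zeta_k^{(j)}$ is conditionally sub-Gaussian with parameter $C\eta_k$. Its conditional covariance is $\eta_k^2[S_2\oplus S_1+O(\|w_j\|^2)+o(1)]$.*

*Proof.* Stop the process also when an entry of $W_\ell$ exceeds $L^4n^{-1/2}$. We show at the end that this is unlikely.

*Drift.* Since $\nabla_\ell\mathcal L=W_\ell H_{\ell'}-\sum_j\lambda_j\mathbf u_{j,\ell}w_{j,\ell'}^\top$, each argument of $\psi$ has the form $m+Z$ with $m^2=\tilde O(B/n)=\tilde O(n^{-2/3})$. Within layer $\ell$, the rows of the normalized noise are independent, with covariance $R_{\ell'}H_{\ell'}R_{\ell'}$. Gaussian smoothing and oddness give

$$\mathbb E\psi(m+Z)=\sqrt\rho\,m(1+O(m^2)),\qquad \mathbb E\psi(m+Z)\psi(m'+Z')=S(c)+O(m^2+m'^2).$$

Expanding the updates of $w_{j,\ell}$ and $H_\ell$ yields (5).

*Fluctuations.* A row $\theta$ of $W_\ell$ contributes at most $C(\eta_k\|\theta\|+\eta_k^2)$ to the increment of $H_\ell$. Row $a$ contributes at most $C\eta_k|\mathbf u_{j,\ell}(a)|$ to the increment of $w_{j,\ell}$. By Hoeffding's lemma, each coordinate of $\zeta_k$ is sub-Gaussian with parameter $C\eta_k$. As $\sum_k\eta_k^2=O(L/n)$, the partial sums stay below $L^2n^{-1/2}$ with probability $1-O(e^{-cL^3})$. The same holds for the martingale part of every entry of $W_\ell$.

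*Covariance.* The blocks within a layer follow from the last display. The noise entries $(a,i)$ of layer 2 and $(b,i')$ of layer 1 have correlation

$$c=(W_1R_1)_{bi}(W_2R_2)_{ai'}=\tilde O(1/n).$$

By Mehler's formula, their images under $\psi$ have covariance $\rho c(1+o(1))$. Summing against $\mathbf u_{j,2}(a)\mathbf u_{j,1}(b)$ and using Cauchy–Schwarz gives $O(\|w_j\|^2)+o(1)$.

*Entries.* Subtract the martingale parts from $z_k$ and from a row $\theta$ of $W_\ell$, and interpolate linearly. With $K=R_{\ell'}H_{\ell'}$, we get

$$\dot\theta=-K\theta+O(L^2n^{-1/2}),\qquad \dot P_\ell=-KP_\ell-P_\ell K^\top+2\gamma S_{\ell'}+o(1).$$

In the derivative of $\theta^\top P_\ell^{-1}\theta$, the terms containing $K$ cancel, and $2\gamma S_{\ell'}+o(1)\succeq0$ contributes a nonpositive term. Hence $(\theta^\top P_\ell^{-1}\theta)^{1/2}$ grows at speed $O(L^2n^{-1/2})$. All entries therefore stay $O(L^3n^{-1/2})$, and with high probability the extra stopping rule is never triggered. $\square$

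From now on, $z(t)$ denotes the interpolated path with the martingale removed. It is within $\tilde O(n^{-1/2})$ of the actual state, and it satisfies

$$\dot z=F(z,\gamma)+\tilde O(n^{-1/2}). \tag{6}$$

### A.2 STABILITY OF THE DIAGONAL STATES

Let $0\le m\le\min(r,p)$, and assume $q<\lambda_m$ if $m\ge1$. Let $z_m^*$ be the balanced state with

$$H=\operatorname{diag}(\lambda_1,\dots,\lambda_m,q,\dots,q),\qquad w_j=b_je_j\ \ (j\le m),\qquad w_j=0\ \ (j>m),$$

where $b_j=(H_{jj}-\gamma/\sqrt{H_{jj}})^{1/2}$. It is an equilibrium of (4). Neurons $1,\dots,m$ are *active*. The others are *idle* and have $b_j=0$.

Write $y=(w_1,\dots,w_m,H_1,H_2)$. Let $F_m$ be the vector field for $y$ when the remaining $w_j$ vanish, and let $y_m^*$ be the corresponding part of $z_m^*$.

**Lemma A.2.** *If $\rho>1/2$ or $m=0$, all eigenvalues of the Jacobian of $F_m$ at $y_m^*$ have negative real part.*

*Proof.* The linearization splits according to a parity $\varepsilon=\pm1$, where layer 2 is perturbed by $\varepsilon$ times the perturbation of layer 1. It splits further into blocks indexed by single neurons and by pairs of neurons.

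*Idle neurons.* A diagonal entry of $H$ has eigenvalues $-3\sqrt q$ and $-\sqrt q$ in the two parities. An entry between two idle neurons has eigenvalues $-(4-2\rho)\sqrt q$ and $-2\rho\sqrt q$. This settles the case $m=0$.

*One active neuron $i$.* Put $u=\sqrt{\lambda_i}$. The perturbations of $((w_{i,1})_i,(H_1)_{ii})$ have matrices

$$\begin{pmatrix}0&-b_i/u\\4ub_i&-4u+\gamma/u^2\end{pmatrix}\ \ (\varepsilon=1),\qquad \begin{pmatrix}-2u&b_i/u\\0&-\gamma/u^2\end{pmatrix}\ \ (\varepsilon=-1).$$

Since $\gamma<u^3$, both have negative trace and positive determinant.

*A pair $i<j$ with $i$ active.* Put $u=\sqrt{H_{ii}}$ and $v=\sqrt{H_{jj}}$, so that $u>v$ and $\gamma\le v^3$. Let $\alpha_1,\alpha_2,\xi$ be the perturbations of $(w_{i,1})_j$, $(w_{j,1})_i$ and $(H_1)_{ij}$. Then

$$\begin{aligned}
uv\,\dot\alpha_1&=u(\varepsilon u^2-v^2)\alpha_1-\varepsilon ub_i\xi,\\
uv\,\dot\alpha_2&=v(\varepsilon v^2-u^2)\alpha_2-\varepsilon vb_j\xi,\\
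uv\,\dot\xi&=-(u+\varepsilon v)\big[(\varepsilon u^2+v^2)\xi-\varepsilon u^2b_i\alpha_1-v^2b_j\alpha_2\big]+2\varepsilon\rho\gamma\xi.
\end{aligned}$$

If $j$ is idle, then $b_j=0$, and we regard $\alpha_2$ as a decoupled dummy variable.

Let $g=uv(u+v)$. Substituting $b_i^2=u^2-\gamma/u$ and $b_j^2=v^2-\gamma/v$, the characteristic polynomial of the right side is $X^3+c_2X^2+c_1X+c_0$, with

$$c_2=2(g-\varepsilon\rho\gamma),\qquad c_1=g\big(g-(1+\varepsilon)\gamma\big)+(u+v)\Lambda_\varepsilon,\qquad c_0=uv\big(u^2+v^2+(1+\varepsilon)uv\big)\Lambda_\varepsilon,$$

where

$$\Lambda_{+}=\gamma(2\rho-1)(u-v)^2,\qquad \Lambda_{-}=\gamma\big(2\rho(u^2+v^2)-(u-v)^2\big).$$

Both $\Lambda_\pm$ are positive when $\rho>1/2$. Since $g>2\gamma$ and $\rho\le1$,

$$c_2>g,\qquad c_1>(u+v)\Lambda_\varepsilon,\qquad 0<c_0\le g(u+v)\Lambda_\varepsilon.$$

Thus $c_2c_1>c_0>0$, and the Routh–Hurwitz criterion applies. $\square$

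**Lemma A.3** (Tracking). *Consider a compact time interval on which Lemma A.2 applies. Let $\dot y=F_m(y,\gamma)+f$ and $\dot{\hat y}=F_m(\hat y,\gamma)+\hat f$. As long as both paths stay within a sufficiently small fixed distance of $y_m^*(t)$,*

$$\|y-\hat y\|(t)\le Cn^{-c(t-t')}\|y-\hat y\|(t')+C\sup_{[t',t]}\|f-\hat f\|.$$

*In particular, if $f=o(1)$ and $y(t')$ is close enough to $y_m^*(t')$, then $y$ stays close to $y_m^*$, and $y-y_m^*\to0$ uniformly after any later time.*

*Proof.* Let $J(t)$ be the Jacobian, and let $\Pi(t)\succ0$ solve $J^\top\Pi+\Pi J=-I$. Since $\Pi$ is Lipschitz in $t$, we have $\dot\Pi=O(1/L)$. For $\Delta=y-\hat y$, the fast derivative of $\Delta^\top\Pi\Delta$ is therefore at most $-\frac12\|\Delta\|^2+C\|\Delta\|\,\|f-\hat f\|$. This gives the bound. The last claim follows because $y_m^*$ solves the equation with forcing $O(1/L)$. $\square$

Let $\bar q$ solve $\dot{\bar q}=2\gamma-2\bar q^{3/2}$ with $\bar q(0)=1$. This is the equation of an idle neuron. Lemma A.3 gives $\bar q=q+O(1/L)$.

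### A.3 COMPETITION BETWEEN NEURONS

Define

$$Y^*_{ii}=\frac23,\qquad Y^*_{ij}=\frac1{2-\rho}\ \ (i\ne j),\qquad \varpi=\frac1{2-\rho}-\frac23.$$

The sign of $\varpi$ is that of $\rho-1/2$.

**Lemma A.4.** *Let $\rho\ne1/2$. There is $\mu_0\in(0,1/20)$, depending only on $\psi$, with the following property. Consider a balanced solution of (4) with one mode $(\lambda,w)$ and any number of neurons, on an interval where*

$$(1-2\mu_0)\lambda\le\bar q\le\lambda,\qquad |\gamma\lambda^{-3/2}-1|\le3\mu_0.$$

*Suppose that initially $\|w\|^2\le\mu_0\lambda$ and $H_{ij}=\bar q\delta_{ij}+w_iw_jY^*_{ij}$. Put $a_i=w_i^2$ and $d_i=\sqrt{H_{ii}}$. Then the following hold throughout the interval.*

1. *We have $\|w\|^2\le5\mu_0\lambda$ and $H_{ij}=\bar q\delta_{ij}+w_iw_jY_{ij}$ with $Y_{ij}\in[0.45,1.05]$. In particular, $H-ww^\top\succeq\lambda I/2$.*
2. *We have $\dot w_i=f_iw_i$, where $f_i=d_i^{-1}(\lambda-\bar q-\sum_kY_{ik}a_k)$.*
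3. *If $a_i>a_j$ initially, this order persists, and $\sqrt\lambda\,(f_i-f_j)/(a_i-a_j)$ lies between $\varpi/2$ and $2\varpi$.*

*Proof.* Dividing $(w,H,\gamma)$ by $(\lambda^{1/2},\lambda,\lambda^{3/2})$ and rescaling fast time, we may take $\lambda=1$. All constants in this proof depend only on $\psi$.

Put $\Sigma_{ij}=\sum_ka_kY_{ik}Y_{kj}$ and $U_{ij}=2\bar qY_{ij}+\Sigma_{ij}-1$. Substitution shows that the stated form of $H$ solves (4) if $\dot w_i=f_iw_i$ and

$$\begin{aligned}
\dot Y_{ij}&=-(f_i+f_j)Y_{ij}-\Big(\frac1{d_i}+\frac1{d_j}\Big)U_{ij}+\frac{2\gamma Y_{ij}}{d_id_j}\,\chi\Big(\frac{a_ia_jY_{ij}^2}{d_i^2d_j^2}\Big)\qquad(i\ne j),\\
\dot Y_{ii}&=-2f_iY_{ii}-\frac{2U_{ii}}{d_i}+\frac{2\bar q^{3/2}Y_{ii}}{d_i(d_i+\sqrt{\bar q})}.
\end{aligned} \tag{7}$$

We define $(w,Y)$ by these equations, starting from $Y=Y^*$.

*A priori bounds.* While $\sum_ka_k\le5\mu_0$ and $Y_{ij}\in[0.45,1.05]$, equations (7) read

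$$\dot Y_{ij}=2-(4-2\rho)Y_{ij}+O(\mu_0),\qquad \dot Y_{ii}=2-3Y_{ii}+O(\mu_0).$$

Hence $Y=Y^*+O(\mu_0)$ entrywise. Moreover, every $f_i$ is negative when $\sum_ka_k=5\mu_0$. For small $\mu_0$ neither bound can fail, which proves parts 1 and 2.

*Comparing two neurons.* Let $g=a_1-a_2>0$ and

$$e=\max\Big\{|Y_{11}-Y_{22}|,\ \max_{k\ge3}|Y_{1k}-Y_{2k}|\Big\}.$$

Initially $e=0$. We have $d_1-d_2=O(g+\mu_0e)$ and

$$\sum_k(Y_{1k}-Y_{2k})a_k=-(Y_{12}-Y_{11})g+(Y_{11}-Y_{22})a_2+\sum_{k\ge3}(Y_{1k}-Y_{2k})a_k.$$

Since $f_i=O(\mu_0)$, it follows that

$$f_1-f_2=\varpi g+O(\mu_0(g+e)),\qquad \dot g=2f_1g+2a_2(f_1-f_2)=O(\mu_0(g+e)). \tag{8}$$

Pairing the terms with indices 1 and 2 in the same way shows that $\Sigma_{11}-\Sigma_{22}$ and $\Sigma_{1k}-\Sigma_{2k}$, for $k\ge3$, are $O(g+\mu_0e)$.

Now subtract the equations (7) for $Y_{1k}$ and $Y_{2k}$, and those for $Y_{11}$ and $Y_{22}$. With $a,d,f,\Sigma$ held fixed, the derivative of each right side in its own entry of $Y$ is at most $-2+O(\mu_0)$. The other arguments differ by $O(g+\mu_0e)$. For small $\mu_0$, the upper derivative of $e$ therefore satisfies $\dot e\le-e+C_1g$.

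Together with (8), this shows that the cone $\{e\le2C_1g\}$ is invariant. Inside the cone $|\dot g|\le Cg$, so $g$ stays positive. Finally, (8) gives $f_1-f_2=(\varpi+O(\mu_0))g$, which proves part 3. $\square$

## B DERIVATION OF THE SIGNSGD SCALING LAW

A near tie between two neurons could prolong one competition until the next begins. Ruling this out takes care, because each mode grows while earlier competitions are still changing $H$. We show that the earlier competitions can be forecast before the relevant noise for the new mode is drawn.

Throughout, $\gamma$ is admissible, $N=N(\bar t)$, $z^*(t)=z^*_{N(t)}$ and

$$\omega_j(t)=n^{I_j(t)-1/2}.$$

Extending $\gamma$ briefly by a constant, we may assume $\tau_N<\bar t$.

### B.1 GROWTH OF THE UNLEARNED MODES

Suppose that a path stays in a compact subset of $\mathcal Z$ and converges to $z^*$ locally uniformly away from the emergence times. Then the propagator $\Phi_j$ of $\dot w=A_jw$ along this path satisfies

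$$\|\Phi_j(t,t')\|=\tilde O\big(\omega_j(t)/\omega_j(t')\big),\qquad t'\le t. \tag{9}$$

Indeed, $A_j(z^*)$ is symmetric, with eigenvalues $(\pm\lambda_j-H_{ii})/\sqrt{H_{ii}}\le(\lambda_j-q)/\sqrt q$. The integral of this bound over fast time is

$$L\int_{t'}^tq(\lambda_j-q)\le L\big(I_j(t)-I_j(t')\big).$$

Windows of length $\delta$ around the emergence times cost a factor $n^{C\delta}$, and $\delta$ is arbitrary.

If the path is $z$, possibly stopped, then (6), (9) and Duhamel's formula give

$$w_j(t)=\tilde O(\omega_j(t)). \tag{10}$$

### B.2 FORECASTING THE TRAJECTORY

For $m\le N$, let $o_m$ be the last zero of $I_m$ before $\tau_m$. Then $I_m(t)=\int_{o_m}^tq(\lambda_m-q)>0$ on $(o_m,\tau_m]$. Also $o_m>0$ and $q(o_m)\ge\lambda_m$. Hence $I_{m+1}$ vanishes at $o_m$ and slightly beyond, so $o_m<o_{m+1}$.

Choose $\sigma_m\in(\max\{o_m,\tau_{m-1}\},\tau_m)$, where $\tau_0=0$, such that

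$$(1-\tfrac32\mu_0)\lambda_m<q<\lambda_m\quad\text{on a neighborhood of }[\sigma_m,\tau_m].$$

Choose $o_m'\in(o_m,\sigma_m)$, with $o_m'<o_{m+1}$ if $m<N$. Set $\sigma_0=o_0'=0$ and $\sigma_{N+1}=\bar t$.

Call a balanced state *$m$-diagonal* if $H$ is diagonal, $H_{ii}=\bar q$ for $i>m$, $w_j\in\mathbb Re_j$ for $j\le m$, and $w_j=0$ for $j>m$. The system (4) preserves this form.

**Proposition B.1.** *Let $\rho>1/2$ and $0\le m\le N$. There are a balanced path $\hat z$ on $[0,\sigma_{m+1}]$ and a signed relabeling of the neurons, both determined by the history up to time $o_m'$, such that the following hold with probability tending to one.*

*(a) The difference $z-\hat z$ is negligible.*

*(b) The path $\hat z$ stays in a fixed compact subset of $\mathcal Z$, and $\hat z-z^*\to0$ locally uniformly away from the emergence times.*

*(c) For $1\le i\le m$, on $[\sigma_i,\sigma_{i+1})$ the matrix $\hat H$ is block diagonal with blocks $\{1\},\dots,\{i-1\},\{i,\dots,r\}$. On $[0,\sigma_1)$ it equals $\bar qI$. On a nondegenerate interval ending at $\sigma_{m+1}$, the state $\hat z$ is $m$-diagonal.*

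*Proof.* We use induction on $m$. To prove (a), we always stop when $\|z-\hat z\|$ reaches $1/L$. By (b), Lemma A.1 and the bounds (9)–(10) apply until then. A negligible bound on the difference then shows that the stopping does not occur.

For $m=0$, take $\hat w_j=0$ and $\hat H=\bar qI$. By (10), all $w_j$ are negligible on $[0,\sigma_1]$, and Lemma A.3 gives (a).

Now assume the claim for $m-1$. Let $\hat\Phi$ be the propagator of $A_m(\hat z)$, put $\omega=\omega_m(\sigma_m)$, and call $\{m,\dots,r\}$ the *pool*.

**Step 1: Excluding ties.** Let $v\in\mathbb R^{2r}$ be a fixed unit vector with equal halves, supported on the pool. We claim that

$$|\langle v,w_m(\sigma_m)\rangle|=\tilde\Omega(\omega). \tag{11}$$

Put $v(t)=\hat\Phi(\sigma_m,t)^\top v$. Its halves remain equal, and each solves $-\dot v=(\lambda_m-\hat H)\hat Rv$. We first show that

$$\|v(o_m)\|=\tilde\Omega\big(n^{I_m(\sigma_m)}\big). \tag{12}$$

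Let $\varkappa=(\lambda_m-q)/\sqrt q$. Follow $v$ backward through a segment $[\sigma_i,\sigma_{i+1})$ with $1\le i<m$. By (c), it enters the segment supported on $\{i+1,\dots,r\}$ and stays supported on $\{i,\dots,r\}$. On this block there are three ranges.

- After $\tau_i+\delta$, the matrix is $\operatorname{diag}(\varkappa_i,\varkappa,\dots,\varkappa)+o(1)$, where $\varkappa_i=(\lambda_m-\lambda_i)/\sqrt{\lambda_i}\le\varkappa-c$. The cone $|v_i|\le\|v_{>i}\|$ is therefore invariant, and inside it $\|v_{>i}\|$ grows at rate $\varkappa+o(1)$.
- The window $[\tau_i-\delta,\tau_i+\delta]$ loses at most a factor $n^{C\delta}$.
- Before $\tau_i-\delta$, the matrix is $\varkappa I+o(1)$. The same is true on $[0,\sigma_1)$.

Integrating $\varkappa$ back to $o_m$ and letting $\delta\to0$ proves (12).

Now condition on the history up to $o_m$. It determines $\hat z$ and the pool, because $o'_{m-1}<o_m$. By (a),

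$$\hat\Phi(t_{k+1},t_k)=I+h_k\big(A_m(z_k)+\text{negligible}\big).$$

Hence (5), (9) and (10) give

$$\langle v,w_m(\sigma_m)\rangle=X_0+\sum_{o_m\le t_k<\sigma_m}\big\langle v(t_{k+1}),\zeta_k^{(m)}\big\rangle+\omega\cdot(\text{negligible}),$$

where $X_0$ is known under the conditioning. So is

$$V=\sum_k\eta_k^2\,v(t_{k+1})^\top(\hat S\oplus\hat S)\,v(t_{k+1}).$$

By Lemma A.1, the sum of the conditional variances, divided by $V$, tends to one. This ratio is also bounded, since $\hat S\succeq cI$ and the sub-Gaussian bound on $\zeta_k^{(m)}$ holds at every state.

Over $n/B$ consecutive steps, $\|v(t_k)\|$ changes by at most a constant factor. Therefore each term of $V$ is at most $CVB/n$. For the same reason, (12) gives

$$V\ge c\|v(o_m)\|^2/n=\tilde\Omega(\omega^2).$$

We use the martingale Berry–Esseen bound (Haeusler, 1988, Theorem 1). For martingale differences $X_k$ and $Z\sim\mathcal N(0,1)$, it states that

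$$\sup_x\Big|\mathbb P\Big(\sum_kX_k\le x\Big)-\mathbb P(Z\le x)\Big|\le C\Big(\sum_k\mathbb EX_k^4+\mathbb E\Big|\sum_k\mathbb E[X_k^2\mid\mathcal F_{k-1}]-1\Big|^2\Big)^{1/5}.$$

Apply it conditionally to our martingale divided by $\sqrt V$. The right side tends to zero. So, for each $\delta>0$, the martingale lies within $\delta\sqrt V$ of $-X_0$ with probability at most $\delta+o(1)$. This proves (11).

**Step 2: Forecasting the new overlap.** The function $I_m$ has a positive minimum on $[o_m',\sigma_m]$. Thus (6), (9) and (a) imply

$$w_m(\sigma_m)=\hat\Phi(\sigma_m,o_m')\,w_m(o_m')+\omega\cdot(\text{negligible}).$$

On a short interval ending at $\sigma_m$, the forecast is $(m-1)$-diagonal. There $\hat\Phi$ is diagonal in the coordinates $w_{m,1}\pm w_{m,2}$. The difference coordinates and the coordinates of active neurons decay, while $\omega_m$ gains a positive power of $n$.

Project the main term onto vectors with equal halves supported on the pool. We obtain $\hat w\in\mathbb R^r$, determined by the history up to $o_m'$, such that

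$$w_m(\sigma_m)=(\hat w,\hat w)+\omega\cdot(\text{negligible}). \tag{13}$$

Relabel the pool so that the $m$-th coordinate of $\hat w$ is positive and largest in magnitude. Let $a_i$ be the squared coordinates of $\hat w$. Apply (11) with halves proportional to $e_i$ and to $e_i\pm e_j$, for all distinct $i,j$ in the pool. Together with (10), this gives

$$a_i=\tilde\Omega(\omega^2),\qquad a_i=\tilde O(\omega^2)\quad(i\ge m),\qquad 1-a_i/a_m=\tilde\Omega(1)\quad(i>m). \tag{14}$$

**Step 3: Continuing the forecast.** At time $\sigma_m$, set the overlap with mode $m$ to $\hat w$ in both layers. Set the pool block of $\hat H$ to the initial value required by Lemma A.4. The change in $\hat H$ is negligible. Then solve (4) exactly.

The system splits into the old active neurons, which continue to track their equilibria, and the pool. Lemma A.4 applies to the pool up to a fixed time beyond $\tau_m$.

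Since $f_i\le(\lambda_m-\bar q)/\sqrt{\bar q}$, we have $a_i=\tilde O(\omega_m^2)$ until $\tau_m$. For small $\delta>0$, it follows that $f_i=\varkappa+o(1)$ until $\tau_m-\delta$. Hence $a_m(\tau_m-\delta)\ge n^{-C\delta}$.

As $\sum_ka_k\le ra_m$, there is $c'>0$ such that $f_m\ge c'$ whenever $a_m\le c'$. So $a_m\ge c'$ from time $\tau_m+C\delta$ onward.

By Lemma A.4, each ratio $\varrho=a_i/a_m$ is non-increasing. Once $a_m\ge c'$, it obeys

$$\dot\varrho\le-c\,\varrho(1-\varrho). \tag{15}$$

By (14), $\varrho$ then tends to zero at every later time. Since $\delta$ is arbitrary, at every fixed time slightly after $\tau_m$ we have $a_m\ge c'$ and $a_i\to0$ for $i>m$.

Starting from such a time, consider a bounded interval of fast time. The losing neurons converge to the idle state. With $\lambda=\lambda_m$, the pair $(a,h)=(a_m,\hat H_{mm})$ follows, up to $o(1)$, the system with $\gamma$ frozen:

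$$\dot a=\frac{2a(\lambda-h)}{\sqrt h},\qquad \dot h=\frac{2(\lambda a-\varphi(h))}{\sqrt h},\qquad \varphi(h)=h^2-\gamma\sqrt h.$$

The region $\{a>0,\ h\ge q\}$ is invariant, $\varphi$ is increasing on it, and $\varphi(\lambda)=\lambda b_m^2$. The function

$$\lambda(a-b_m^2\log a)+\tfrac12(h-\lambda)^2$$

is proper on this region. Its derivative is $-2h^{-1/2}(h-\lambda)(\varphi(h)-\varphi(\lambda))\le0$. By LaSalle's principle, the solution converges to $(b_m^2,\lambda)$, uniformly over compact sets of initial values.

Thus $\hat z$ enters any prescribed neighborhood of $z_m^*$ within bounded fast time. Lemma A.3 now gives the convergence in (b) up to $\sigma_{m+1}$. Compactness during the competition follows from part 1 of Lemma A.4.

To obtain (c), take a fixed time in $(\tau_m,\sigma_{m+1})$. Start an $m$-diagonal solution there, with the same diagonal data for the active neurons. By Lemma A.3, it is negligibly far from $\hat z$ at any later fixed time. At such a time before $\sigma_{m+1}$, switch the forecast to this solution.

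**Step 4: Comparison with the true path.** By (10), the $w_j$ with $j>m$ are negligible up to $\sigma_{m+1}$. We treat three intervals.

On $[\sigma_m,\tau_m-\delta]$, let $y=(w_1,\dots,w_{m-1},H_1,H_2)$ and define

$$\Delta_1=\sup\|y-\hat y\|,\qquad \Delta_2=\sup\|w_m-\hat w_m\|/\omega_m.$$

Mode $m$ enters the equation for $y$ quadratically, so Lemma A.3 gives

$$\Delta_1\le\tilde O\big(\omega_m(\tau_m-\delta)^2\big)(\Delta_1+\Delta_2)+\tilde O(n^{-c}).$$

Duhamel's formula, with (9) and (13), gives

$$\Delta_2\le\tilde O(1)\,\Delta_1+\tilde O(n^{-c}).$$

Here $c>0$ does not depend on $\delta$. Since $\omega_m(\tau_m-\delta)$ is a negative power of $n$, we conclude that $\Delta_1+\Delta_2=\tilde O(n^{-c})$.

On $[\tau_m-\delta,\tau_m+\delta]$, Grönwall's inequality multiplies the error by at most $n^{C\delta}$. For small $\delta$ the error remains negligible.

On $[\tau_m+\delta,\sigma_{m+1}]$, Lemma A.3 with $m$ active neurons keeps it negligible. This proves (a) and completes the induction. $\square$

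### B.3 PROOFS OF THE MAIN THEOREMS

*Proof of Theorem 3.1.* Part 1 is Proposition B.1 with $m=N$.

For part 2, the Hessian maps $(V_1,V_2)$ to

$$\big(V_1H_2+W_1V_2^\top W_2+E^\top V_2,\ \ V_2H_1+W_2V_1^\top W_1+EV_1\big).$$

The terms other than $V_\ell H_{\ell'}$ have total rank at most $2r^2+2r(r+p)$. Their entries are $\tilde O(1/n)$ by Lemma A.1.

For part 3, substitute part 1 into

$$2\mathcal L=\operatorname{tr}(H_1H_2)-2\sum_j\lambda_j\langle w_{j,1},w_{j,2}\rangle+\sum_j\lambda_j^2.$$

The time average converges because $z$ stays in a compact set throughout the run. $\square$

*Proof of Theorem 3.2.* The case $m=0$ of Proposition B.1, and Steps 1 and 2 for $m=1$, do not use $\rho>1/2$. Neither does the lower bound $a_1\ge c'$ in Step 3.

Now $\varpi<0$, so the ratios $\varrho=a_i/a_1$ are non-decreasing, and (15) becomes $\dot\varrho\ge c\varrho(1-\varrho)$. Initially $\varrho=\tilde\Omega(1)$ by (14). Hence $\varrho\to1$ at every fixed time slightly after $\tau_1$. Lemma A.4 gives $|\hat H_{ij}|\ge0.45\sqrt{a_ia_j}$.

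The first two intervals of Step 4 use Lemma A.3 only with no active neurons. They transfer these conclusions to $z$ up to time $\tau_1+\delta$. $\square$

## C SCALING ANALYSIS

### C.1 ADMISSIBLE SCHEDULES

*Proof of Proposition 2.3.* For a non-increasing schedule, $q<\lambda_j$ from $\tau_j$ onward. So only the first condition of Definition 2.2 is at issue.

For part 1, the hypothesis says that $dt\ge2\kappa_0q^{-3}|dq|$. With $\nu=\lambda_j/q(\tau_j)>1$,

$$\frac12=I_j(\tau_j)\ge2\kappa_0\int_{q(\tau_j)}^{\lambda_j}\frac{\lambda_j-q}{q^2}\,dq=2\kappa_0(\nu-1-\log\nu). \tag{16}$$

For large $\kappa_0$, this forces $\nu\le1/(1-\mu_0)$.

For part 2, extend the horizon slightly if it is an emergence time. Treat $j=1,\dots,N$ in turn, replacing $q(t)$ by

$$\max\big\{q(t),\ (1-\mu_0)\lambda_j(1-|t-t_0|/\delta)\big\}.$$

This changes every $I_i$ by $O(\delta)$. Near $\tau_j$ we still have $q<\lambda_j$, so $I_j$ increases there with slope bounded below. The new value of $I_j(t_0)$ is continuous in $t_0$. By the intermediate value theorem, it equals $1/2$ for some $t_0=\tau_j+O(\delta)$.

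Mode $j$ then emerges at the tip of the spike, where $q\ge(1-\mu_0)\lambda_j$. Earlier emergence times are unchanged, later ones move by $O(\delta)$, and the spike stays below $\lambda_1,\dots,\lambda_j$. $\square$

### C.2 DATA SCALING OF SIGNSGD

Since $q(\lambda_j-q)\le\lambda_j^2/4$, every emerged mode has $\lambda_j\ge(2/\bar t)^{1/2}$. As $p\ge4\bar t$, the signal term of (3) is $\eqsim\lambda_{N+1}^s$.

*Proof of Corollary 3.3.* The schedule is admissible by Proposition 2.3, and (16) holds with equality. Hence mode $j$ has emerged exactly when $\lambda_j\ge\nu q(t)$, for an absolute constant $\nu$. So $N\eqsim q^{-1/\beta}$ and $\lambda_{N+1}\eqsim q$.

Moreover, $T=4\kappa_0(q^{-1/2}-1)$, so $q\eqsim T^{-2}$ for large $t$. Substituting into (3) gives the formula. The last claim follows from $N\gamma^{4/3}\eqsim q^{2-1/\beta}=q^s$. $\square$

*Proof of Theorem 3.4, part 1.*

*Lower bound.* Let $Q=\int_0^{\bar t}q$. An emerged mode satisfies both $\lambda_j\ge1/(2Q)$ and $\lambda_j\ge(2/\bar t)^{1/2}$. Thus at all times

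$$\mathcal L^*\gtrsim\min\{1,Q^{-s}\}+\bar t^{\,-s/2}.$$

We also have $\mathcal L^*\gtrsim\gamma$ at all times, from the signal term if $N=0$ and from the noise term otherwise. By Jensen's inequality, the average of $\gamma$ is at least $(Q/\bar t)^{3/2}$. Minimizing over $Q$ gives

$$\lim_n\overline{\mathcal L}\gtrsim\bar t^{\,-3s/(2s+3)}+\bar t^{\,-s/2}.$$

*Upper bound.* Take

$$q=(1+t/\kappa_0)^{-\vartheta},\qquad \vartheta=\max\Big\{\frac12,\frac{2s}{2s+3}\Big\},\qquad r=\max\{1,N(\bar t)\}.$$

For $\beta\le2$ we have $\vartheta=1/2$, and this schedule is admissible. For $\beta>2$, Proposition 2.3 provides admissible schedules whose averages of (3) are arbitrarily close to its average. It therefore suffices to evaluate (3).

We have $I_j(t)\lesssim\lambda_jt^{1-\vartheta}$. Conversely, suppose $t\ge1$ and $\lambda_j\ge Ct^{\vartheta-1}$ with $C$ large. Then $q\le\lambda_j/2$ on $[t/2,t]$, because $\vartheta\ge1/2$, and so $I_j(t)\ge1/2$. Therefore $N(t)+1\eqsim(1+t)^{(1-\vartheta)/\beta}$, and

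$$\mathcal L^*(t)\lesssim(1+t)^{-(1-\vartheta)s}+(1+t)^{-3\vartheta/2}\sum_{j\le N(t)}j^{-\beta/2}+r(1+t)^{-2\vartheta}.$$

*Case 1: $\beta>2$.* The first two terms both have exponent $3s/(2s+3)<1$, which averaging preserves. The third has average $\lesssim r/\bar t\eqsim\bar t^{\,-(5s-3)/(2s+3)}$. This is smaller, since $s>3/2$.

*Case 2: $\beta\le2$.* Each of the three terms has average $\lesssim\bar t^{\,-s/2}\log\bar t$. $\square$

### C.3 DATA SCALING OF SGD

*Proof of Theorem 3.4, part 2.* For SGD, a step lasts a fast time $h_k=\eta_k$. We have $n\eta_k^2/B=2\gamma h_k$ and $\sum_k\eta_k^2/B=O(L/n)$.

Stop when some $\operatorname{tr}H_\ell$ reaches $3r$. Expanding the update and applying Doob's inequality gives (6), where in (4) each $R_\ell$ is replaced by $I$ and each $S_\ell$ by $H_\ell$.

Since $\Gamma_2=\Gamma_1^\top$, the drift of $H_1-H_2$ is $-2\gamma(H_1-H_2)$. This difference is therefore negligible. Consequently

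$$\operatorname{tr}\dot H_1\le-\tfrac2r(\operatorname{tr}H_1)^2+4\operatorname{tr}H_1+o(1),$$

and with high probability the stopping does not occur.

*Signal.* Let $T=\int_0^{\bar t}\gamma\le\bar t$. As $H_\ell\succeq0$, the norm $\|w_j\|$ grows at rate at most $\lambda_j$ in fast time. Hence $w_j=\tilde O(n^{\lambda_jT-1/2})$. At all times,

$$2\mathcal L\ge\sum_j\big(\lambda_j-\langle w_{j,1},w_{j,2}\rangle\big)^2\ge\sum_{j:\,\lambda_jT<1/2}\lambda_j^2-o(1)\gtrsim\min\{1,T^{-s}\}.$$

*Noise.* Projecting the columns of $E$ away from the vectors $\mathbf u_{j,2}$ gives $2\mathcal L\ge\operatorname{tr}(P_2H_1)$. Moreover,

$$\operatorname{tr}\dot P_2=-2\operatorname{tr}(P_2H_1)+2\gamma\operatorname{tr}H_1+o(1).$$

The integral of the left side with respect to $t$ is $O(1/L)$, by integration by parts. Thus

$$2\int\mathcal L\ge\int\gamma\operatorname{tr}H_1-o(1).$$

At any time with $\operatorname{tr}H_1<\lambda_1/2$, we have $\|W_2W_1^\top\|\le\lambda_1/2+o(1)$, and hence $2\mathcal L\ge\lambda_1^2/4-o(1)$. So $\gamma\lesssim\gamma\operatorname{tr}H_1+\mathcal L$ at all times, which yields $\int\mathcal L\gtrsim T$.

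Combining the two bounds,

$$\overline{\mathcal L}\gtrsim\min\{1,T^{-s}\}+T/\bar t\gtrsim\bar t^{\,-s/(s+1)}.\qquad\square$$

## D CONCLUDING REMARKS

In the model studied here, gradient noise plays two roles for SignSGD. It supplies the diagonal preconditioner, and it selects the hidden basis in which that preconditioner is effective. The second role requires $\rho>1/2$.

Several questions remain open.

- We control the competition between neurons only near the critical learning rate. We do not know whether (3) holds for constant learning rates without spikes, or whether non-admissible schedules can improve on Theorem 3.4.
- The separation from SGD concerns the time-averaged loss. We do not claim one for the final loss after a cooldown.
- The condition $B\le n^{1/3}$ leaves the critical batch size undetermined.
- Growing width, anisotropic inputs and exact mini-batch noise are not covered.
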